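# Arbitrarily Accurate Aggregation for Byzantine SGD without a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregation scheme for distributed Stochastic Gradient Descent (SGD) has the Arbitrary Aggregation Accuracy (AAA) property if its error goes to zero as workers are added, each computing a bounded number of gradients. Maurer (OPODIS 2021) obtained this property with a fixed fraction $f<1/2$ of Byzantine workers. That scheme relies on a trusted server, whose coins are tossed after the Byzantine workers are chosen.

We remove the server. Our $n$ workers share a synchronous broadcast channel and a dataset with bounded, exactly reproducible gradients. They have no secrets and no common coin, and an omniscient adversary corrupts up to $fn$ of them during the execution. What is achievable depends on whether this adversary can intercept a message by corrupting its sender.

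If it cannot, we obtain an error $O(\log^{3/2}n/\sqrt n)$ for every fixed $f<1/2$, with $O(1)$ gradients per worker and $O(\log n)$ rounds. With $O(1)$ gradients per worker, this number of rounds is optimal. If it can, then on large enough datasets, every scheme with $M$ gradients per worker has error $\Omega(f/\sqrt M)$. This holds for any number of workers and rounds, even if no gradient is ever misreported. The proof rests on a transportation inequality for interactive protocols, which also shows that $O(\sqrt n)$ adaptive corruptions suffice to bias any full-information coin-flipping protocol.

**Keywords and phrases** distributed machine learning, Byzantine failures, stochastic gradient descent, adaptive adversary, collective coin flipping

## 1 Introduction

In distributed SGD, a *parameter server* asks $n$ *workers* for gradients computed on random elements of a dataset, and averages the answers. The error of this average decreases like $1/\sqrt n$, which is the reason for using many workers. This benefit is much harder to keep when some workers are *Byzantine* [18], that is, when they may behave arbitrarily.

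Two families of solutions exist. In the first one, each worker draws its own samples, and the average is replaced by a robust rule (e.g. [2, 4]). In [7] and [8], this approach is extended to systems where no machine is trusted. However, a lower bound of [2] shows that it stops benefiting from new workers when a fixed fraction of them is Byzantine.

In the second family, several workers compute the same gradient. In [6], exact recovery is obtained with a redundancy proportional to the number of Byzantine workers. In [17], the redundancy is small, and some gradients remain corrupted. In [22], the server forms random groups of logarithmic size and takes a majority vote in each. In [14], it checks the workers at random iterations. All these works trust a server. In [13], the workers check each other without one, but they use cryptography to produce common random numbers, and the set of Byzantine workers is fixed.

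### The AAA property without a server

Maurer [20] isolated the property at stake. Let $G$ be the true gradient, and let $A_n$ be the estimate obtained with $n$ workers. A scheme has the *Arbitrary Aggregation Accuracy* (AAA) property if

$$\lim_{n\to+\infty}\mathbb E\|A_n-G\|=0.$$

The Compass scheme of [20] has this property for any fixed fraction $f<1/2$ of Byzantine workers, with an error of order $n^{-1/4}$.

In [20], the server is presented as a convenience, with a pointer to the decentralization method of [8]. Yet the server of Compass does more than aggregate. It draws the samples and the groups, and the analysis needs these draws to be fair and independent of the set of Byzantine workers.

Both requirements are problematic if there is no trusted machine and the adversary chooses its victims during the execution. Such an adversary can bias any coin that the workers toss together [15]. It can also corrupt any small group as soon as this group is announced. We ask whether the AAA property survives in this setting.

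### Our contribution

We use the full-information model of Ben-Or and Linial [3]: the workers communicate by synchronous broadcast, and the adversary sees everything that has happened. An *adaptive* adversary may corrupt workers between any two messages. A *strongly adaptive* adversary [12] may also look at a message, corrupt its sender, and replace it. For gradients of norm at most 1 and a fixed $0<f<1/2$, we prove the following.

1. **Against an adaptive adversary, no server is needed.** Our scheme, Agora, has error $O(\log^{3/2}n/\sqrt n)$, with $O(1)$ gradients per worker and $O(\log n)$ rounds (Theorem 4). This bound depends neither on the dimension nor on the size of the dataset. The scheme extends to a whole training run, with a polylogarithmic loss in batch size (Theorem 5).
2. **The rounds cannot be avoided.** Against the same adversary, any scheme with $k$ rounds and $M$ gradients per worker has error at least $\frac14(f/5M)^k$ (Theorem 6).
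3. **Against a strongly adaptive adversary, redundancy gains at most a constant factor.** On datasets a constant factor larger than $nM$, any scheme has error at least $f/(24\sqrt M)$, whatever its number of rounds (Theorem 8). A robust rule without redundancy already achieves $O(1/\sqrt M)$ for large $n$. Thus, the barrier of [2] extends to all serverless protocols, including those that replicate or audit computations.

The third result comes from a general inequality (Lemma 7). In any $n$-party protocol, a strongly adaptive adversary can change the law $\mu$ of the execution into any other law $\nu$, with at most $\sqrt{2n\,\mathrm{KL}(\nu\|\mu)}$ corruptions on average. When each party sends one independent message, this is Marton's inequality [19], up to a constant (see [9] for an online form). Here, each party may speak any number of times.

This inequality also applies to coin flipping. Ben-Or and Linial [3] conjectured that no protocol resists adaptive corruptions asymptotically better than a majority vote. Haitner and Karidi-Heller [15] proved this up to polylogarithmic factors, which is the best bound that we know of. Theorem 9 removes these factors.

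Section 2 presents the model. Section 3 describes Agora, and Section 4 analyzes it. Section 5 contains the lower bounds, and Section 6 concludes.

### Remarks and clarifications

- We count gradient computations and rounds. We do not try to minimize communication.
- Broadcast is an assumption of the model. For $f<1/3$, it can be replaced by an atomic send to all workers followed by deterministic Byzantine agreement [18]. This costs additional rounds, but no gradients.
- Our error exceeds the failure-free rate $1/\sqrt n$ by a polylogarithmic factor. We do not claim that this factor is necessary.
- The same two adversaries are separated in [1] for a different problem, the message complexity of Byzantine agreement.

## 2 Preliminaries

### 2.1 Setting

The dataset has $m$ elements, numbered from 1 to $m$. Consider one step of SGD, at a vector of parameters $P$ known to everyone. Let $g(x)\in\mathbb R^d$ be the gradient of the loss on element $x$. We assume that $\|g(x)\|\le1$, and we want to estimate

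$$G=\frac1m\sum_{x=1}^m g(x).$$

As in [20], every worker has access to the whole dataset, and correct workers that evaluate $g(x)$ obtain the same vector. These evaluations are the only source of information on $g$.

### 2.2 Schemes without a server

A scheme runs for a finite number of synchronous rounds. In each round, each worker takes one *turn*: it tosses finitely many coins, possibly evaluates $g$ on some elements, and *posts* a message that all workers receive. The turn of a correct worker depends only on its own past and on the messages of the previous rounds. The output $A_n$ is a function of the posted messages.

The scheme has *load* $M$ if the program of each worker makes at most $M$ evaluations in total, whatever messages and values it is given.

### 2.3 Failure model

Fix $0<f<1/2$, and let $\gamma=1-2f$. The adversary has unbounded computing power. It knows $g$, the states of all workers, and all coins already tossed. In each round, it chooses the order of the turns as the round proceeds. It may corrupt at most $fn$ workers in total, and it controls them from then on. A worker is *correct* until it is corrupted.

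- An **adaptive** adversary may corrupt workers between any two turns.
- A **strongly adaptive** adversary may also see the result of a turn before it is posted, corrupt the worker, and replace this result.

### 2.4 The AAA property

The *error* of a scheme is the supremum of $\mathbb E\|A_n-G\|$ over all datasets and all adversaries of the given type. A family of schemes has the AAA property if its load is bounded and its error goes to 0 when $n\to+\infty$. This is the definition of [20], made uniform over datasets.

## 3 Our aggregation scheme

We give definitions in 3.1, describe Agora in 3.2, and explain it in 3.3.

### 3.1 Definitions

The parameters are integers $1\le M\le k\le n$ (with $n\ge2$) and a real number $\ell\ge\ln n$. Let

$$p=\frac{\gamma M}{8k},\quad s=\left\lceil\frac{512\,\ell}{\gamma^2}\right\rceil,\quad K=\left\lfloor\frac{\gamma pn}{72\,\ell}\right\rfloor,\quad b=\left\lfloor\frac K{2s}\right\rfloor,\quad \theta=\frac{16f}{\gamma^2M}.$$

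If $b=0$, the scheme outputs 0. From now on, we assume that $b\ge1$, so that $n\ge K\ge2s$. Let $B=\lfloor n/s\rfloor$.

- A *task* is a request to evaluate one gradient. Two distinct tasks may concern the same element.
- A *vote* consists of a task and a claimed value for this task.
- For a list of vectors $V_1,\dots,V_c$, let $R_i$ be the smallest radius such that the closed ball of center $V_i$ and radius $R_i$ contains a strict majority of the list. Then $Center(V_1,\dots,V_c)$ is the vector $V_i$ with the smallest $R_i$.

All ties and arbitrary choices are settled by a fixed public rule.

### 3.2 Description of the aggregation scheme

**Step 1 (selection, one round).** Each worker posts a uniformly random *bin* in $\{1,\dots,B\}$. In the same message, it posts an independent *proposal*: a list of $b$ independent, uniformly random elements of the dataset. Invalid messages are replaced by a default one. The *committee* $C$ is the set of workers in the least populated bin. Each entry of each proposal of $C$ defines a task. Let $U_1$ be the set of these tasks.

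**Step 2 (voting, $k$ rounds).** Initially, no worker is *excluded*. For $j=1,\dots,k$, as long as $U_j$ is not empty:

1. A worker is *eligible* if it is not excluded and has voted fewer than $M$ times. With probability $p$, an eligible worker picks a uniformly random task of $U_j$, evaluates it, and posts its vote.
2. Let $r_j=\lceil \gamma pn/(2|U_j|)\rceil$. A value is *backed* for a task if at least $r_j$ non-excluded workers voted for it in this round. At most one vote per worker is counted.
3. If a task has exactly one backed value, this value is *accepted*. If it has none, the value 0 is accepted.
4. The set $U_{j+1}$ consists of the tasks with several backed values. For each of them, we take two backed values and exclude $r_j$ voters of each.

If some $U_j$ is empty, so are the following ones. The tasks of $U_{k+1}$ are *unresolved*, and count as 0 below.

**Step 3 (output).** For each $w\in C$, let $V_w$ be the mean of the values of the $b$ tasks proposed by $w$. The output $A_n$ is the projection of $Center((V_w)_{w\in C})$ on the unit ball (or 0 if $C$ is empty).

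### 3.3 Detailed explanation

**General idea.** By the time the adversary learns that a worker matters, this worker has already posted its contribution. Algorand [5] follows the same principle, and uses cryptography to prevent Byzantine workers from choosing their roles. We cannot prevent this: Byzantine workers may concentrate their votes on a few tasks and outnumber the correct voters. They cannot, however, remove the correct votes. A concentrated attack thus leaves the task open, and the next round focuses on the open tasks.

**Step-by-step description.** Step 1 is Feige's lightest-bin protocol [10], with the proposals posted together with the bins. It does not produce one fair sample, but a short list of samples, most of which are accurate.

In Step 2, the threshold $r_j$ increases when the set of open tasks shrinks. Keeping a given *fraction* of the tasks open therefore costs the adversary about the same number of workers in each round. Workers that contradict each other are removed, as in player elimination [16]. The analysis bounds a product of ratios whose sum is bounded, as in approximate agreement [11].

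Step 3 is the median trick of Nemirovski and Yudin [21].

## 4 Analysis

In this section, the adversary is adaptive. We use the Chernoff bounds for a binomial variable $X$ of mean $E$:

$$\Pr(X<(1-\delta)E)\le e^{-\delta^2E/2},\qquad \Pr(X>2E)\le e^{-E/3}.$$

In a given round, all correct workers that toss coins use the same distribution, and their turns cannot be interrupted. We may therefore assume that these coins come from a hidden *tape* of $n$ independent entries, where the $i$-th such worker to speak uses the $i$-th entry. Each round has its own tape.

▶ **Lemma 1.** *We have $|C|\le2s$. Let $\mathcal S$ be a fixed set that contains a random proposal with probability at least $1-\gamma/8$. Then, with probability at least $1-e^{-\ell}$, at least $(\frac12+\frac\gamma4)|C|$ members of $C$ have a proposal in $\mathcal S$.*

**Proof.** The least populated bin contains at most $n/B\le2s$ workers.

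Whatever the adversary does, the first $\lceil(1-f)n\rceil$ entries of the tape are posted. Fix a bin, and count those of these entries that have this bin and a proposal in $\mathcal S$. As $1-f=(1+\gamma)/2$, this count is binomial with mean

$$E\ge(1+\gamma)\left(1-\frac\gamma8\right)\frac n{2B}\ge\frac s2.$$

It is smaller than $(1-\gamma/8)E$ with probability at most $e^{-\gamma^2s/256}\le e^{-2\ell}$. There are at most $n\le e^\ell$ bins. Thus, with probability at least $1-e^{-\ell}$, the count of every bin is at least

$$(1+\gamma)\left(1-\frac\gamma8\right)^2\frac n{2B}\ge\left(\frac12+\frac\gamma4\right)\frac nB\ge\left(\frac12+\frac\gamma4\right)|C|.\qquad◀$$

▶ **Lemma 2.** *Run Step 2, after any history, on a set $U_1$ of at most $K$ tasks. Then $|U_{k+1}|\le\theta^k|U_1|$. Besides, with probability at least $1-2e^{-\ell}$, all accepted values are correct.*

**Proof.** The excluded workers can be split into disjoint pairs, such that the two workers of a pair gave different values for the same task. Each pair contains a corrupted worker. Hence, there are at most $fn$ pairs.

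The first claim is clear if some $U_j$ is empty. Otherwise, counting the pairs gives $\sum_j r_j|U_{j+1}|\le fn$, and so

$$\sum_{j=1}^k\frac{|U_{j+1}|}{|U_j|}\le\frac{2}{\gamma pn}\sum_{j=1}^kr_j|U_{j+1}|\le\frac{2f}{\gamma p}=k\theta.$$

By the inequality of arithmetic and geometric means, the product of these $k$ ratios is at most $\theta^k$.

We now prove the second claim. At most $fn$ workers are ever corrupted, and at most $fn$ other workers are ever excluded. This leaves at least $\gamma n$ workers that are never corrupted nor excluded.

On the $k$ tapes, the number of entries that lead to a vote is binomial, with mean $knp=\gamma Mn/8\ge72\ell$. Except with probability $e^{-\ell}$, it is at most $\gamma Mn/4$. In that case, at most $\gamma n/4$ of the above workers ever reach $M$ votes. The first $\lceil3\gamma n/4\rceil$ entries of the tape are then used in every executed round.

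The tape of round $j$ is independent of $U_j$. Given $U_j$, the number of votes for a fixed task among these first entries is binomial, with mean

$$E\ge\frac{3\gamma pn}{4|U_j|}\ge\frac{3\gamma pn}{4K}\ge54\,\ell.$$

Except with probability $e^{-E/18}\le e^{-3\ell}$, this number is at least $2E/3\ge\gamma pn/(2|U_j|)$. Being an integer, it is then at least $r_j$.

There are at most $kK\le e^{2\ell}$ choices of a round and a task. Therefore, with probability at least $1-2e^{-\ell}$, the correct value of each task of $U_j$ is backed in round $j$, for all $j$. No other value can then be accepted. ◀

▶ **Lemma 3.** *If a strict majority of $V_1,\dots,V_c$ are within distance $\rho$ of a point $Y$, then $\|Center(V_1,\dots,V_c)-Y\|\le3\rho$.*

**Proof.** Each vector $V_i$ of this majority has $R_i\le2\rho$. Hence, the ball of radius $2\rho$ around the selected vector contains a strict majority of the list. Two strict majorities intersect, so this ball contains a vector within distance $\rho$ of $Y$. ◀

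▶ **Theorem 4.** *Let $0<f<1/2$, $1\le M\le k\le n$ and $\ell=\ln n$. Agora has load $M$ and uses $k+1$ rounds. Against an adaptive adversary, its error is at most*

$$\frac{12}{\gamma}\left(\frac{16f}{\gamma^2M}\right)^k+c_f\sqrt{\frac{k}{Mn}}\,\ln n,$$

*where $c_f$ depends only on $f$. In particular, for $M=\lceil32f/\gamma^2\rceil$ and $k=M+\lceil\log_2n\rceil$, the error is $O(\log^{3/2}n/\sqrt n)$, and Agora has the AAA property.*

**Proof.** If $b=0$, then $Mn/(k\ell^2)$ is bounded by a function of $f$, and the claim holds for $c_f$ large enough. Assume that $b\ge1$. The definitions then give $b\ge2^{-22}\gamma^4Mn/(k\ell^2)$.

Let $\mathcal S$ be the set of proposals whose mean gradient is within distance $\sqrt{8/(\gamma b)}$ of $G$. For a random proposal, the expected squared distance is at most $1/b$. By Markov's inequality, Lemma 1 applies to $\mathcal S$. As $|U_1|=b|C|\le K$, Lemma 2 applies too. Both conclusions hold with probability at least $1-3/n$. Assume that they do.

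There are at most $\theta^kb|C|$ unresolved tasks. Hence, fewer than $\gamma|C|/4$ members have more than $4\theta^kb/\gamma$ unresolved tasks. Each unresolved task of $w$ moves $V_w$ by at most $1/b$. Thus, for a strict majority of the members,

$$\|V_w-G\|\le\rho:=\sqrt{\frac8{\gamma b}}+\frac{4\theta^k}\gamma.$$

By Lemma 3, and since the projection does not increase the distance to $G$, we have $\|A_n-G\|\le3\rho$.

In all other cases, $\|A_n-G\|\le2$. The error is thus at most $3\rho+6/n$, which gives the bound. For the last claim, note that $\theta\le1/2$, so that $\theta^k<1/n$. ◀

A bound for one step does not ensure that errors cancel over many steps. To train a model, we use the committee differently: each member supplies the coins of a whole run. Let $\mathcal A$ be any randomized algorithm for the failure-free setting (for instance, mini-batch SGD) that makes $T$ successive batches of gradient evaluations. Each batch may depend on the previous results.

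▶ **Theorem 5.** *Let $0<f<1/2$. Assume that the batches of $\mathcal A$ have size at most $c'_f\,n/\ln^3(nT)$, for a small enough constant $c'_f>0$. Assume that the output of $\mathcal A$ lies in a set $\mathcal G$ with probability at least $1-\gamma/8$. Then, against an adaptive adversary, the workers can compute $O(\log(nT))$ outputs of $\mathcal A$, with $O(T)$ gradients per worker and $O(T\log n)$ rounds, such that a strict majority of them lie in $\mathcal G$ with probability at least $1-3/n$. If $\mathcal G$ is a ball of radius $\rho$, their $Center$ is then within distance $3\rho$ of the center of this ball.*

**Proof.** Take $\ell=\ln(nT)$, with $M$ and $k$ as at the end of Theorem 4. For $c'_f$ small enough, the batches have size at most $b$.

In Step 1, let a proposal be a full sequence of coins for $\mathcal A$. Let $\mathcal S$ be the set of sequences for which the output lies in $\mathcal G$. The workers then simulate one run of $\mathcal A$ per member of $C$. For each $t\le T$, the $t$-th batches of these runs form at most $2sb\le K$ publicly known tasks. They are evaluated by a new execution of Step 2, with exclusions and vote counters reset.

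As $\theta^kK<1$, no task is ever unresolved. By Lemmas 1 and 2, with probability at least $1-(2T+1)e^{-\ell}\ge1-3/n$, all runs are simulated exactly and a strict majority of the proposals are in $\mathcal S$. The last claim is Lemma 3. ◀

## 5 Lower bounds

In 5.1, we bound the number of rounds. In 5.2, we prove the transportation inequality. We apply it to aggregation in 5.3, and to coin flipping in 5.4.

The *record* of a turn consists of its coins, the values it obtained, and its message. A *history* is a sequence of records. Our adversaries let the workers speak in a fixed order. They act by choosing the records of corrupted workers, whose programs then continue from these records.

### 5.1 The number of rounds

▶ **Theorem 6.** *For every $n$, any scheme with load $M\ge1$ and $k$ rounds has error at least $\frac14\left(\frac f{5M}\right)^k$ against an adaptive adversary.*

**Proof.** Let $q=\lceil4M/f\rceil\le5M/f$, $m=q^k$ and $d=1$. Let $g_0=0$. For each element $y$, let $g_y$ be equal to 1 on $y$ and to 0 elsewhere.

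See the elements as the leaves of a $q$-ary tree of depth $k$. Draw a uniformly random leaf $x$, and let $J_j$ be the set of leaves below the ancestor of $x$ at depth $j$. We compare two worlds, with gradients $g_0$ and $g_x$. The adversary knows $x$ in both. For now, we ignore its budget.

*The attack.* Fix a worker and the history before round $j$. Let $\mu^y$ be the law of its next record when the gradient is $g_y$. Let $S_y$ be the set of records in which element $y$ is evaluated with result 1. With the same coins, the turns under $g_0$ and $g_y$ are identical until $y$ is evaluated. Hence, $\mu^y\le\mu^0$ outside $S_y$, and $\mu^y(S_y)=\mu^0(y\text{ is evaluated})$. Let

$$\beta=\sum_{y\in J_j}\mu^0(y\text{ is evaluated}),\qquad \nu=\frac1{1+\beta}\Big(\mu^0+\sum_{y\in J_j}\mu^y|_{S_y}\Big).$$

Then $\nu$ is a probability law. As $x\in J_j$, it dominates both $\mu^0/(1+\beta)$ and $\mu^x/(1+\beta)$.

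In either world, the adversary lets the worker run its program with probability $1/(1+\beta)$. Otherwise, it *intervenes*: it corrupts the worker before its turn, and draws the record from the remaining part of $\nu$. The record then has law $\nu$. Thus, the joint law of $x$ and the history is the same in both worlds.

*The cost.* Condition on $J_{j-1}$ and on the history before round $j$. This history depends on $x$ only through $J_{j-1}$. Therefore, $J_j$ is uniform among the $q$ parts of $J_{j-1}$.

Let $N$ be the expected number of evaluations under $\mu^0$. The conditional mean $\bar\beta$ of $\beta$ satisfies $\bar\beta\le N/q$. By Jensen's inequality:

- the probability of an intervention is at most $\bar\beta/(1+\bar\beta)$;
- the expected number of evaluations in the actual record is at least $N/(1+\bar\beta)$.

So the first quantity is at most $1/q$ times the second. The records of each worker contain at most $M$ evaluations. Summing over all turns, the expected number of interventions is at most $nM/q\le fn/4$.

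*Conclusion.* Now let the adversary stop intervening when it would exceed $fn$ interventions. In each world, this happens with probability at most $1/4$. The two laws of $A_n$ are thus within total variation distance $1/2$.

We have $G=0$ in the first world and $G=1/m$ in the second. As $|a|+|a-1/m|\ge1/m$ for all $a$, the two expected errors sum to at least $1/(2m)$. One of them is at least $1/(4m)$. ◀

Hence, no family of schemes with a bounded number of rounds has the AAA property. With a bounded load, a polynomially small error requires $\Omega(\log n)$ rounds, which matches Theorem 4.

### 5.2 A transportation inequality for protocols

Once the dataset and the order of turns are fixed, a protocol is a finite tree. Each internal node $u$ has a *speaker* among the $n$ workers. The children of $u$ are the possible outcomes of the speaker's coins, and a correct speaker goes to child $v$ with probability $\mu_u(v)>0$. Let $\mu$ be the resulting law on the leaves.

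For any other law $\nu$ on the leaves, let $\nu_u$ be the conditional law of the child of $u$. The Kullback–Leibler divergence is $\mathrm{KL}(\nu\|\mu)=\mathbb E_\nu\ln(\nu/\mu)$. The adversaries of the next lemma have no fixed budget.

▶ **Lemma 7.** *Let $\nu$ be any law on the leaves.*

*(a) A strongly adaptive adversary can make the leaf have law exactly $\nu$, with at most $\sqrt{2n\,\mathrm{KL}(\nu\|\mu)}$ corruptions on average.*

*(b) Let $0<a\le1$, and assume that $\nu_u\ge a\mu_u$ at every internal node. Then an adaptive adversary can do the same, with at most $(1-a)n+\sqrt{2n\,\mathrm{KL}(\nu\|\mu)}$ corruptions on average.*

The idea is that a worker that is corrupted with a small probability can supply small changes of law in many turns, for the price of one corruption. This idea appears in the attack of [15]. We implement it by tracking the conditional probability that each worker is correct.

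**Proof.** The adversary maintains the following invariant. Conditionally on reaching node $u$, the events "worker $i$ is still correct" are independent, with probabilities $h_i(u)>0$.

*The attack for (a).* At the root, $h_i=1$ for all $i$. At a node $u$ with speaker $i$, write $h=h_i(u)$, and let

$$c(v)=\min\big(h\mu_u(v),\,\nu_u(v)\big).$$

If the speaker is correct and draws $v$, the adversary lets it post with probability $c(v)/(h\mu_u(v))$, and corrupts it otherwise. If the speaker is corrupted, either now or earlier, the adversary draws $v$ with probability proportional to $\nu_u(v)-c(v)$.

Given $u$, we thus reach $v$ with a correct speaker with probability $c(v)$, and with a corrupted speaker with probability $\nu_u(v)-c(v)$. Therefore, $v$ has law $\nu_u$, and

$$h_i(v)=\min\big(1,\,h\mu_u(v)/\nu_u(v)\big).$$

This move depends on the status of worker $i$ only. The invariant is thus preserved, and the other values $h_{i'}$ are unchanged.

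*The attack for (b).* The adversary first corrupts each worker independently with probability $1-a$, and then maintains $h_i\le a$. At each node, it acts as above. Since $h\mu_u\le a\mu_u\le\nu_u$, it always lets a correct speaker post. If $h_i(v)>a$ after the turn, it corrupts the speaker with probability $1-a/h_i(v)$, which brings $h_i(v)$ back to $a$.

*The cost.* Set $a=1$ in case (a), and let $y_i=h_i/a$. In both cases, $y_i=1$ at the root, and a turn of worker $i$ updates it as follows:

$$y_i(v)=\min\left(1,\;y_i(u)\frac{\mu_u(v)}{\nu_u(v)}\right).$$

Let $\psi(y)=y-1-\ln y$. This function is nonnegative and $\psi(1)=0$, so $\psi(\min(1,y))\le\psi(y)$. Summing over the children with $\nu_u(v)>0$, we get

$$\sum_v\nu_u(v)\,\psi(y_i(v))\le y_i(u)\sum_v\mu_u(v)-1-\ln y_i(u)+\mathrm{KL}(\nu_u\|\mu_u)\le\psi(y_i(u))+\mathrm{KL}(\nu_u\|\mu_u).$$

We add these inequalities along the execution. By the chain rule for the divergence, the values $y_i$ at the final leaf satisfy

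$$\sum_{i=1}^n\mathbb E\,\psi(y_i)\le\mathrm{KL}(\nu\|\mu).$$

For $0<y\le1$, we have $\psi(y)\ge(1-y)^2/2$. By the Cauchy–Schwarz inequality, the expected number of corruptions is

$$\sum_{i=1}^n\mathbb E(1-ay_i)\le(1-a)n+\sum_{i=1}^n\mathbb E(1-y_i)\le(1-a)n+\sqrt{2n\,\mathrm{KL}(\nu\|\mu)}.\qquad◀$$

### 5.3 Strongly adaptive adversaries

▶ **Theorem 8.** *Consider any scheme with $n$ workers, load $M\ge1$, and any number of rounds. Let $m\ge128\,nM+2^{14}M/f^2$. Then there are gradients $g(1),\dots,g(m)\in\{-1,1\}$ and a strongly adaptive adversary such that*

$$\mathbb E|A_n-G|\ge\frac f{24\sqrt M}.$$

*This adversary only chooses the coins of the corrupted workers. They follow their programs in every other respect.*

**Proof.** Let $\varepsilon=f/(6\sqrt M)$ and $D=nM\varepsilon^2$. Let $\pi$ be the uniform law on $g\in\{-1,1\}^m$. Let $\pi_\varepsilon$ be the law under which the values $g(x)$ are independent with mean $\varepsilon$. Let $\mu_g$ be the law of the complete history $H$ when all workers are correct. Define

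$$\Lambda(H)=\prod_x\big(1+\varepsilon g(x)\big),$$

where the product is over the distinct elements evaluated in $H$, with the values recorded in $H$.

If $g$ agrees with these values, $\mu_g(H)$ is the probability of the coins of $H$. Otherwise, $\mu_g(H)=0$. Hence, for all $H$,

$$\sum_g\pi(g)\,\mu_g(H)\,\Lambda(H)=\sum_g\pi_\varepsilon(g)\,\mu_g(H).\tag{1}$$

Let $Z_g=\sum_H\mu_g(H)\Lambda(H)$, and define

$$\pi'(g)=\pi(g)Z_g,\qquad\nu_g(H)=\mu_g(H)\Lambda(H)/Z_g.$$

Summing (1) over $H$ shows that $\pi'$ is a probability law. We compare two worlds.

- In World 1, $g$ has law $\pi_\varepsilon$ and there is no attack.
- In World 0, $g$ has law $\pi'$, and the adversary of Lemma 7(a) gives the history the law $\nu_g$.

By (1), the history has the same law in both worlds.

*The cost.* In World 1, each newly evaluated element has conditional mean $\varepsilon$. Its expected contribution to $\ln\Lambda$ is $\mathbb E\ln(1+\varepsilon g(x))\le\varepsilon^2$. There are at most $nM$ evaluations, so $\mathbb E\ln\Lambda\le D$ in both worlds.

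In World 0, the pair $(g,H)$ has density $\Lambda(H)$ with respect to $\pi(g)\mu_g(H)$. The chain rule gives

$$\mathrm{KL}(\pi'\|\pi)+\mathbb E_{g\sim\pi'}\mathrm{KL}(\nu_g\|\mu_g)=\mathbb E\ln\Lambda\le D.\tag{2}$$

By Lemma 7(a) and Jensen's inequality, the expected number of corruptions is at most $\sqrt{2nD}=\sqrt2fn/6<fn/4$. We now let the adversary give up when it would exceed its budget, which happens with probability at most $1/4$. The laws of $A_n$ in the two worlds are then within total variation distance $1/4$.

*The true gradients.* Let $\mathbb E_0$ and $\mathbb E_1$ be the expectations in the two worlds. We have $\mathbb E_1|G-\varepsilon|\le1/\sqrt m$.

Under $\pi$, we have $\mathbb E_\pi e^{t|G|}\le2e^{t^2/(2m)}$ for all $t>0$. We use the standard inequality $\mathbb E_{\pi'}X\le\mathrm{KL}(\pi'\|\pi)+\ln\mathbb E_\pi e^X$ with $X=t|G|$. By (2), the best choice of $t$ gives $\mathbb E_0|G|\le\sqrt{2(D+\ln2)/m}$. By the assumption on $m$,

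$$\mathbb E_0|G|+\mathbb E_1|G-\varepsilon|\le\sqrt{\frac{2D}m}+\frac{2.2}{\sqrt m}\le\frac\varepsilon8+\frac\varepsilon8.$$

*Conclusion.* As $|a|+|a-\varepsilon|\ge\varepsilon$ for all $a$, the total variation bound gives $\mathbb E_0|A_n|+\mathbb E_1|A_n-\varepsilon|\ge3\varepsilon/4$. Therefore,

$$\mathbb E_0|A_n-G|+\mathbb E_1|A_n-G|\ge\varepsilon/2.$$

In one of the two worlds, some $g$ has an expected error of at least $\varepsilon/4$. ◀

For a fixed $f$, this bound is tight up to a constant factor, and no redundancy is needed to reach it. Let each worker post the mean of $M$ random gradients, and output the $Center$ of these means, projected on the unit ball. Before any corruption, each mean is within distance $\rho=\sqrt{8/(\gamma M)}$ of $G$ with probability at least $1-\gamma/8$. With probability tending to 1, this holds for at least $(1-\gamma/4)n$ of them. Replacing $fn$ means leaves a strict majority, so the error is at most $3\rho+o(1)$ by Lemma 3.

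The theorem also applies to a whole training run. Take the loss $\frac12(P-X_x)^2$ on element $x$, with $X_x\in\{-1,1\}$. A gradient evaluation reveals only $X_x$, and the optimum is the mean of the values $X_x$. Suppose that each worker computes $O(T)$ gradients.

- Against an adaptive adversary, Theorem 5 gets within distance $O(\log^{3/2}(nT)/\sqrt{nT})$ of the optimum with probability at least $1-3/n$, provided that $c'_fn\ge\ln^3(nT)$.
- Against a strongly adaptive adversary, on some large dataset, the expected distance is $\Omega(f/\sqrt T)$, however large $n$ is.

Verifying the gradients does not help in the second case, since none of them is false.

### 5.4 Coin flipping

A *coin-flipping protocol* is a finite tree as in 5.2, whose leaves are labeled 0 or 1.

▶ **Theorem 9.** *Consider any coin-flipping protocol with $n$ workers, and let $0<\varepsilon<1/2$. Then, for at least one of the two outcomes, an adaptive adversary obtains this outcome with probability at least $1-\varepsilon$, with at most $(1+\sqrt2)\sqrt{n\ln(1/\varepsilon)}$ corruptions on average.*

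The proof uses Lemma 7(b), and is given in the appendix. By Markov's inequality, a fixed budget of $O(\sqrt n)$ corruptions then suffices for any constant success probability below 1. This order is optimal: the majority of $n$ fair bits remains almost fair under $o(\sqrt n)$ corruptions.

## 6 Conclusion

Given a broadcast channel, the AAA property requires neither a trusted server, nor cryptography, nor a fixed set of Byzantine workers. The failure-free rate can be reached up to a polylogarithmic factor, in an optimal number of rounds, as long as the adversary cannot intercept messages. If it can, it controls enough of the sampling to cancel the benefit of additional workers.

Two questions remain open. The first is the exact logarithmic factor in Theorem 4. The second is whether $O(\log n)$ rounds suffice without a broadcast channel.

## A Appendix

**Proof of Theorem 9.** As in [15], there are two cases: either a few forced messages push the outcome to 0, or many small changes push it to 1. We separate them with a value function.

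Let $L=\ln(1/\varepsilon)$ and $\lambda=\sqrt{L/n}$. Set $V=1$ on the leaves labeled 1, and $V=\varepsilon^2$ on the leaves labeled 0. For an internal node $u$ with children $v$, set

$$V(u)=\min\Big(\sum_v\mu_u(v)V(v),\;\;e^\lambda\min_vV(v)\Big).$$

*Case 1: $V(\text{root})\le\varepsilon$.* At the nodes where the second term is strictly smaller, the adversary corrupts the speaker and forces a child that minimizes $V$. At the other nodes, the speaker follows the protocol. Let $F$ be the number of forced messages. By induction on the tree,

$$\mathbb E\big[V(\text{leaf})\,e^{\lambda F}\big]=V(\text{root})\le\varepsilon.$$

Thus, the outcome is 1 with probability at most $\varepsilon$. As $V(\text{leaf})\ge\varepsilon^2$, we also have $\mathbb E\,e^{\lambda F}\le1/\varepsilon$. By Jensen's inequality, $\mathbb E\,F\le L/\lambda=\sqrt{nL}$.

*Case 2: $V(\text{root})>\varepsilon$.* At each internal node $u$, every child satisfies $V(v)\ge e^{-\lambda}V(u)$, and $\sum_v\mu_u(v)V(v)\ge V(u)$. By continuity, there are numbers $W_u(v)$ such that

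$$e^{-\lambda}V(u)\le W_u(v)\le V(v),\qquad\sum_v\mu_u(v)W_u(v)=V(u).$$

Let $\nu_u(v)=\mu_u(v)W_u(v)/V(u)$. This defines a law $\nu$ on the leaves, with $\nu_u\ge e^{-\lambda}\mu_u$. Multiplying along the path to a leaf $z$ gives

$$\frac{\nu(z)}{\mu(z)}\le\frac{V(z)}{V(\text{root})}\le\frac{V(z)}\varepsilon.$$

Hence, the outcome 0 has probability at most $\varepsilon$ under $\nu$, and $\mathrm{KL}(\nu\|\mu)\le L$. By Lemma 7(b), an adaptive adversary produces the law $\nu$, with an expected number of corruptions at most

$$(1-e^{-\lambda})n+\sqrt{2nL}\le(1+\sqrt2)\sqrt{nL}.\qquad◀$$
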